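\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\co}{co}

\begin{document}
\begin{frontmatter}

\title{A short proof of global stabilization by a linear switching rule
under a common quadratic Lyapunov condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point $x_0$ is called a switched equilibrium of two vector fields $f^-$
and $f^+$ if some convex combination of them vanishes at $x_0$. Makarenkov
(2018) showed that a linear switching rule makes such a point globally
quadratically stable, provided that the shifted fields $f^\pm-f^\pm(x_0)$
share a quadratic Lyapunov function with a global quadratic decay bound.
His proof uses two tangent ellipsoids and a Lyapunov theorem for
discontinuous systems. We give a proof that needs neither. It combines a
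splitting known from the affine case (Sanders-Verghese 1992, Deaecto et al
2010) with the fact that two numbers with a zero convex combination cannot
both be positive. The proof covers all Filippov solutions, needs only
continuity of $f^\pm$, and gives an explicit exponential rate. When
$f^-(x_0)=0$ the rule degenerates, and we read it as selecting $f^-$.
\end{abstract}

\begin{keyword}
Switched equilibrium \sep linear switching rule \sep quadratic stability
\sep Filippov solution
\MSC[2010] 34H15 \sep 93D15 \sep 34A36
\end{keyword}
\end{frontmatter}

\section{Introduction}

Building on the stable convex combinations of Wicks et al \cite{wicks},
Bolzern-Spinelli \cite{bol} stabilized affine switched systems about a
point that need not be an equilibrium of any subsystem. Their switching
threshold is in general a quadric. Makarenkov \cite{mak} found conditions
under which a hyperplane suffices, even for a nonlinear system
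\begin{equation}\label{sys}
 \dot x=f^\sigma(x),\quad x\in\mathbb{R}^n,\ \ \sigma\in\{-1,1\},
\end{equation}
where we write $f^\pm$ for $f^{\pm1}$. The first condition is that the
target $x_0$ is a {\it switched equilibrium}, that is,
\begin{equation}\label{se}
 \lambda_0f^-(x_0)+(1-\lambda_0)f^+(x_0)=0
\end{equation}
for some $\lambda_0\in[0,1]$. The second is that, for some $\alpha>0$ and
some symmetric positive definite matrix $P$, the function
$V(x)=(x-x_0)^TP(x-x_0)$ satisfies
\begin{equation}\label{lyap}
 V'(x)\left(f^\pm(x)-f^\pm(x_0)\right)\le-\alpha\|x-x_0\|^2
\end{equation}
for all $x\in\mathbb{R}^n$. For $f^\pm$ of class $C^1$,
\cite[Theorem~3.1]{mak} states that the rule
\begin{equation}\label{rule}
 \sigma(x)=\sign\left\langle x-x_0,\,V''(x_0)f^-(x_0)\right\rangle
\end{equation}
then makes $x_0$ globally quadratically stable. The value of $\sign0$ is
left open in \cite{mak}. We set $\sign0=-1$. This choice matters only when
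$f^-(x_0)=0$, and in that case the opposite choice would make the statement
false (see Section~\ref{sec:main}).

\vskip0.2cm

\noindent The proof in \cite{mak} is the only one we know for nonlinear
$f^\pm$. It compares the regions where $f^-$ and $f^+$ decrease $V$ with
the exteriors of two ellipsoids, and shows in a five-part lemma that both
ellipsoids touch the switching hyperplane at $x_0$. It then builds a
piecewise defined decay function and applies a Lyapunov theorem for
discontinuous systems, which is proved by contradiction in an appendix.

\vskip0.2cm

\noindent In this paper we replace all of these steps by one observation
about signs and the integration of a scalar inequality $\dot v\le-cv$. The
stability estimate relies on no outside result. We quote only the classical
existence theorem for differential inclusions, to confirm that the closed
loop has solutions for all $t\ge0$.

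\vskip0.2cm

\noindent The underlying idea, which is to split off the values
$f^\pm(x_0)$ in the derivative of $V$, is not ours. Sanders-Verghese
\cite{sv} used it for power converters, and it is now standard in
passivity-based control, see Cisneros et al \cite[Lemma~1]{cis}. The
closest work is Deaecto et al \cite{dea}, who obtained in this way a linear
switching rule for affine subsystems with a common Lyapunov
matrix.\footnote{Our account of \cite{dea,sv} is from memory. No statement
from these papers is used in the proofs.} For affine $f^\pm$ our
computation is essentially theirs, and we claim no simplification of it.
Our contribution is to show that it proves the whole nonlinear theorem of
\cite{mak}, including sliding motions and the endpoints $\lambda_0=0$ and
$\lambda_0=1$.

\vskip0.2cm

\noindent Section~\ref{sec:idea} sets up the splitting and
Section~\ref{sec:main} contains the theorem and its proof.
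Section~\ref{sec:boost} computes the resulting decay rate for a boost
converter. Other rules covered by the same proof are discussed in the
conclusions section, and existence of solutions is checked in the Appendix.

\section{The idea of Sanders-Verghese \cite{sv} and Deaecto et al
\cite{dea}}\label{sec:idea}

\noindent The rule of Bolzern-Spinelli \cite{bol} compares the numbers
$V'(x)f^\pm(x)$. The idea is to freeze the vector fields at $x_0$ and work
instead with
$$
 h^\pm(x)=V'(x)f^\pm(x_0).
$$
Since $V'(x)=2(x-x_0)^TP$ and $V''(x_0)=2P$, these functions are linear in
$x-x_0$, and rule (\ref{rule}) is just
\begin{equation}\label{A}
 \sigma(x)=\sign h^-(x).
\end{equation}
Multiplying (\ref{se}) by $V'(x)$ gives
\begin{equation}\label{B}
 \lambda_0h^-(x)+(1-\lambda_0)h^+(x)=0,
\end{equation}
and moving one term of (\ref{lyap}) to the right gives
\begin{equation}\label{C}
 V'(x)f^\pm(x)\le-\alpha\|x-x_0\|^2+h^\pm(x).
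\end{equation}

\noindent The ellipsoids of \cite{mak} are the zero sets of the entire
right-hand side of (\ref{C}). We look only at the sign of its last term.
This removes the geometry, and it leaves the term $-\alpha\|x-x_0\|^2$
intact, so that the inequality can be integrated directly.

\section{The main result}\label{sec:main}

\noindent As in \cite{mak}, solutions are understood in the sense of
Filippov \cite{fil}. Let $D^i$ be the closure of $\{x:\sigma(x)=i\}$. A
solution of (\ref{sys}), (\ref{rule}) is a locally absolutely continuous
function such that $\dot x(t)\in K(x(t))$ for almost all $t$, where
\begin{equation}\label{K}
 K(x)=\co\left\{f^i(x):\ i\mbox{ is such that }x\in D^i\right\}
\end{equation}
and $\co$ denotes the convex hull. If $f^-(x_0)\ne0$, then $D^-$ and $D^+$
are the two closed half-spaces bounded by the hyperplane $h^-=0$. Thus
$K(x)$ is the segment joining $f^-(x)$ and $f^+(x)$ on this hyperplane, and
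is the single active field off it. If $f^-(x_0)=0$, then $D^+$ is empty and
$K(x)=\{f^-(x)\}$. In both cases (\ref{K}) is the usual Filippov
convexification.

\vskip0.2cm

\noindent Let $p_{\min}$ and $p_{\max}$ be the smallest and the largest
eigenvalues of $P$.

\begin{thm}\label{main}
{\rm (cf. \cite[Theorem~3.1]{mak})} Let
$f^\pm:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and satisfy (\ref{se})
and (\ref{lyap}) with $\lambda_0\in[0,1]$, $\alpha>0$ and $P=P^T$ positive
definite. Then rule (\ref{rule}), with $\sign0=-1$, makes $x_0$ globally
quadratically stable for (\ref{sys}). Specifically,
\begin{itemize}
\item[{\rm 1)}] for all $x\in\mathbb{R}^n$ and all $\xi\in K(x)$,
$$
 V'(x)\xi\le-\alpha\|x-x_0\|^2;
$$
\item[{\rm 2)}] with $c=\alpha/p_{\max}$, every solution satisfies
$V(x(t))\le e^{-ct}V(x(0))$ for $t\ge0$, and hence
$$
 \|x(t)-x_0\|\le\sqrt{p_{\max}/p_{\min}}\;e^{-ct/2}\,\|x(0)-x_0\|.
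$$
\end{itemize}
\end{thm}

\noindent{\bf Proof.} {\bf Part 1.} By (\ref{B}), the numbers $h^-(x)$ and
$h^+(x)$ are never both positive. By (\ref{A}), the rule selects $f^-$ when
$h^-(x)\le0$, and it selects $f^+$ when $h^-(x)>0$, in which case
$h^+(x)\le0$. So $h^i\le0$ wherever $\sigma=i$ and, by continuity, on all
of $D^i$. Now (\ref{C}) gives
$$
 V'(x)f^i(x)\le-\alpha\|x-x_0\|^2\quad\mbox{for }x\in D^i,
$$
and statement 1 follows by taking convex combinations.

\vskip0.2cm

\noindent{\bf Part 2.} The function $v(t)=V(x(t))$ is locally absolutely
continuous. By Part~1, for almost all $t$,
$$
 \dot v(t)=V'(x(t))\dot x(t)\le-\alpha\|x(t)-x_0\|^2\le-c\,v(t).
$$
Hence $e^{ct}v(t)$ does not increase, which is the first estimate. The
second one follows from
$p_{\min}\|x-x_0\|^2\le V(x)\le p_{\max}\|x-x_0\|^2$.\qed

\vskip0.2cm

\noindent Statement 2 keeps solutions bounded, so by standard theory they
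exist for all $t\ge0$ from every initial point (see the Appendix). It also
shows that the solution starting at $x_0$ stays there.

\vskip0.2cm

\noindent The convention $\sign0=-1$ does not weaken the theorem. If
$f^-(x_0)\ne0$, the sets $D^\pm$, and so the solutions, are the same
however $\sigma$ is defined on the hyperplane. If $f^-(x_0)=0$, rule
(\ref{rule}) reads $\sigma\equiv\sign0$ and needs a convention to make
sense. The scalar example
$$
 f^-(x)=-x,\quad f^+(x)=1-x,\quad V(x)=x^2
$$
satisfies (\ref{se}) and (\ref{lyap}) with $x_0=0$, $\lambda_0=1$,
$\alpha=2$. Any convention that allows $f^+$ here admits the solution
$x(t)\equiv1$, which does not approach $x_0$.

\section{Application to a boost converter}\label{sec:boost}

\noindent We use Theorem~\ref{main} to attach a decay rate to the example
of \cite[Section~4]{mak}, which comes from Beccuti et al \cite{bec}. The
inductor current $x_1$ and the capacitor voltage $x_2$ obey\footnote{The
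term $skr_C$ is present in the equilibrium equations (17) of \cite{mak},
but not in the model (16) there. The conclusion below holds with or without
it.}
\begin{equation}\label{boost}
\begin{aligned}
 x_L\dot x_1&=-(r_L+skr_C)x_1-skx_2+u_s,\\
 x_C\dot x_2&=skx_1-x_2/R,
\end{aligned}
\end{equation}
where $s=(1+\sigma)/2$, $R=r_0+r_C$, $k=r_0/R$, and all circuit parameters
are positive. Let $x_0=(x_{01},x_{02})$ be a switched equilibrium of
(\ref{boost}), and put
$$
 y=x-x_0,\qquad V(x)=\tfrac12\left(x_Ly_1^2+x_Cy_2^2\right).
$$
The terms in $y_1y_2$ cancel, so that
\begin{align*}
 V'(x)\left(f^\sigma(x)-f^\sigma(x_0)\right)
 &=-(r_L+skr_C)y_1^2-y_2^2/R\\
 &\le-2\gamma V(x),
\end{align*}
with $\gamma=\min\{r_L/x_L,\,1/(Rx_C)\}$. In the coordinates
$(\sqrt{x_L}\,y_1,\sqrt{x_C}\,y_2)$ this is (\ref{lyap}) with
$P=\frac12I$ and $\alpha=\gamma$, and the change of coordinates does not
affect the value of $h^-$. By Theorem~\ref{main}, the rule
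$$
 \sigma(x)=\sign\left((u_s-r_Lx_{01})\,y_1-\frac{x_{02}}{R}\,y_2\right)
$$
gives $V(x(t))\le e^{-2\gamma t}V(x(0))$ along every Filippov solution of
(\ref{boost}).

\section{Conclusions}

\noindent Under (\ref{se}) and (\ref{lyap}), rule (\ref{rule}) stabilizes
$x_0$ because it selects a subsystem $i$ only where $V'(x)f^i(x_0)\le0$.
The proof of Theorem~\ref{main} uses no other property of the rule.
Statements 1 and 2, with $K$ defined by (\ref{K}), therefore hold for every
rule with this property. An example is the symmetric form
$\sigma=\sign(h^--h^+)$ mentioned in \cite{mak}, which selects the smaller
of two numbers that are not both positive.

\vskip0.2cm

\noindent The number of subsystems plays no role either. Suppose that
continuous fields $f^1,\dots,f^m$ all satisfy (\ref{lyap}) and that a
convex combination of the vectors $f^i(x_0)$ is zero. Then the numbers
$h^i(x)=V'(x)f^i(x_0)$ are not all positive, so the same proof applies to
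any rule that selects a smallest one. For affine fields this is the rule of
Deaecto et al \cite{dea}.

\section{Appendix: Existence and continuation of Filippov solutions}

\noindent We use the following classical result
\cite[\S7, Theorems~1 and~2]{fil}. {\it Let $F$ be an upper semicontinuous
map from $\mathbb{R}^n$ to the nonempty compact convex subsets of
$\mathbb{R}^n$. Then $\dot x\in F(x)$ has a local solution from every
initial point, and every solution can be continued forward until it is
either defined on $[0,\infty)$ or unbounded.}

\vskip0.2cm

\noindent The values of the map (\ref{K}) are compact and convex, and they
are nonempty because the sets $D^i$ cover $\mathbb{R}^n$. Since these sets
are closed, a point $z$ close enough to $x$ lies in $D^i$ only if $x$ does.
By continuity of the $f^i$, the set $K(z)$ then lies in any prescribed
neighborhood of $K(x)$ once $z$ is close enough to $x$. So $K$ is upper
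semicontinuous and the quoted result applies. Statement~2 of
Theorem~\ref{main} was proved on any interval of existence starting at
$t=0$, so it excludes unbounded solutions. Every solution therefore extends
to $[0,\infty)$.\qed

\end{document}
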